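# The cost of small characteristic in Nullstellensatz certificates for graph automorphism groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drecun certifies the automorphism group of an $n$-vertex graph by translating a pruned individualization-refinement search tree into an algebraic derivation with a substitution rule. The translation uses a field of characteristic larger than $n$, and a construction over $\mathbb F_2$ was proposed as a possible improvement. We show that, with size measured in monomials, no such construction can be efficient on all graphs in that proof system. We give graphs whose fully pruned search tree, under a simple cell selector, has $O(n^3)$ nodes, but whose certificates in characteristic 2 have size $2^{\Omega((n/\log n)^{1/3})}$. A superpolynomial gap exists in every characteristic $p=o(n/\log^3 n)$. Conversely, every pruned search tree yields a certificate in characteristic $p\le n$ with overhead $2^{O((n/p)\log^3 n)}$. Quasipolynomial overhead is therefore possible if and only if $p\ge n/(\log n)^{O(1)}$.

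## 1 Introduction

Programs for computing graph automorphism groups are mostly based on individualization and refinement [MP14]. It is easy to check that the permutations they return are automorphisms, but no polynomial-size certificate is known for the claim that none has been missed. Drecun [Dre26] expresses this claim as the infeasibility of a polynomial system, and translates the pruned search tree into a derivation of $1$. The proof system is close to polynomial calculus, with a substitution rule that imitates pruning by automorphisms. A tree with $t$ nodes gives a certificate with $t\,n^{O(1)}$ monomials. Since refinement compares numbers of neighbours, the translation uses $\mathbb F_p$ for a prime $p>n$. That paper asks for lower bounds on certificate size, and for a construction over $\mathbb F_2$.

For graph isomorphism without a symmetry rule, Berkholz and Grohe proved linear degree lower bounds in polynomial calculus [BG15, BG17], and size lower bounds appear in [GGPP19, CL26]. Torán and Wörz [TW23] proved an exponential lower bound for resolution with global symmetries, using graphs without nontrivial automorphisms. Graphs of that kind also have exponential search trees [NS18]. These results do not show that a small search tree can be expensive to certify. The natural candidates for such a gap are Cai–Fürer–Immerman (CFI) graphs [CFI92] and pigeonhole principles whose two sides differ by a power of $p$ [BR98, Rii26]. However, symmetry rules make both of them easy [Kri85, SS21].

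In this paper, we show that the characteristic cannot be lowered much. For each fixed prime $p$, we construct graphs whose fully pruned search tree, under a simple cell selector, has $O(n^3)$ nodes, while every certificate in characteristic $p$ has $2^{\Omega((n/\log n)^{1/3})}$ monomials. The gap stays superpolynomial when $p$ grows as $o(n/\log^3 n)$ (Theorem 1 and Corollary 1). These bounds cover all derivations and all substitutions that the proof system allows. We complement them with a simulation that locates the threshold for quasipolynomial overhead up to polylogarithmic factors (Theorem 2 and Corollary 2).

The construction makes the two natural candidates protect each other from the substitution rule. The graph has many *switches*, pairs of vertices whose degrees differ by a power of $p$. Their neighbours carry CFI gadgets that make them pairwise inequivalent, so substitution cannot shorten the counting. Substitution would help to tell the gadgets apart, but every gadget vertex is tied to a switch, so the switches must be settled first. Counting over the integers breaks this circle at the root of the search tree. We prove that a short derivation in small characteristic cannot break it.

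## 2 Certificates and search trees

In this section we recall the setting of [Dre26] and determine which substitutions it allows.

### 2.1 Background

Let $G$ be a simple graph on $V=\{0,\dots,n-1\}$, with adjacency matrix $A$ and neighbourhoods $N(u)$. We write $\deg(u,W)=|N(u)\cap W|$. The bracket $[\,\cdot\,]$ around a statement denotes its truth value, and $\log$ is the binary logarithm. Let $X=(x_{u,v})$ be a matrix of variables over a field $K$. The system $\mathcal A(G)$ consists of:

- $\operatorname{Bin}$: the polynomials $x_{u,v}^2-x_{u,v}$;
- $\operatorname{RowNZ}$ and $\operatorname{ColNZ}$: the products of two distinct variables in one row or one column;
- $\operatorname{RowS}_u=\sum_v x_{u,v}-1$ and $\operatorname{ColS}_v=\sum_u x_{u,v}-1$;
- $\operatorname{Iso}_{u,v}=(AX-XA)_{u,v}$;
- $\operatorname{ExIso}_\sigma=\prod_u x_{u,\sigma(u)}$ for $\sigma\in\operatorname{Aut}(G)$.

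In [Dre26], $\sigma$ ranges over the group generated by a given list of automorphisms. The system is infeasible only when that group is $\operatorname{Aut}(G)$, so we may ignore the list.

There are three rules. *Tautology* derives any member of $\mathcal A(G)$. *Ideal* derives $\sum g_if_i$ from $f_1,\dots,f_m$, for arbitrary multipliers $g_i$. *Substitution* derives $f^s$ from $f$, where $s$ maps variables to variables and $\mathcal A(G)^s\subseteq\mathcal A(G)$. The set $\Sigma$ of these substitutions is closed under composition. It contains the maps $x_{u,v}\mapsto x_{\sigma(u),v}$ for $\sigma\in\operatorname{Aut}(G)$, whose effect we write as $f^\sigma$.

A *certificate* is a derivation of $1$. Its *size* is the total number of monomials in its lines and multipliers. These are the polynomials that the verifier of [Dre26] reads or computes, so size bounds its running time from below.

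If $u\mapsto v$, $u'\mapsto v'$ is not a partial automorphism, then $x_{u,v}x_{u',v'}$ has a polynomial-size derivation over every field. Indeed, its product with $\operatorname{Iso}_{u,v'}$ reduces to $(A_{u,u'}-A_{v,v'})x_{u,v}x_{u',v'}$ modulo Bin, RowNZ and ColNZ.

Each node $\nu$ of the *search tree* is a sequence of vertices and carries a *partition mapping* $\mu$. This assigns disjoint sets $\mu(C)$ to the cells $C$ of a partition of $V$, and is *bijective* if $|C|=|\mu(C)|$ for all $C$. A *split* by a cell $W$ divides each cell $C$ according to $\deg(\cdot,W)$. The part with degree $e$ is assigned the vertices of $\mu(C)$ that have $e$ neighbours in $\mu(W)$. *Refinement* repeats splits until the mapping is no longer bijective, or until
$$\deg(u,W)=\deg(v,\mu(W))\quad\text{for all cells } C,W \text{ and all } u\in C,\ v\in\mu(C).\tag{1}$$

The root carries the refinement of $\mu(V)=V$. At a bijective node, a *selector* picks a non-singleton cell $C$, if there is one. The child $[\nu,u]$, for $u\in C$, makes $\{u\}$ a cell with image $\{\min\mu(C)\}$ and then refines. A child $[\nu,u']$ may be *pruned* if it is the image of some $[\nu,u]$ with $u<u'$ under an automorphism. The tree is *fully pruned* if this is done wherever possible. The *first-cell selector* picks the cell whose image contains the least vertex that is not yet a singleton image.

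Let $M_\nu$ be the product of the variables $x_{u,v}$ over the pairs individualized on the way to $\nu$. Lemma 4 and Theorem 6 of [Dre26] derive the monomials $M_\nu$ from the leaves up to the root. For a pruned tree with $t$ nodes, this gives a certificate of size $t\,n^{O(1)}$ over every prime field with more than $n$ elements.

**Example 1.** Let $G$ consist of a star with centre $u$ and leaves $u_1,\dots,u_q$, and a star with centre $v$ and leaves $v_1,\dots,v_{2q}$. Put $P_i=x_{u,v}x_{u_1,v_1}\cdots x_{u_i,v_i}$ for $0\le i\le q$. Each monomial $P_ix_{u',v_{i+1}}$ either violates adjacency or injectivity, or has the form $P_{i+1}^\sigma$. Using $\operatorname{ColS}_{v_{i+1}}$, we derive $P_q,\dots,P_0=x_{u,v}$ in polynomial size over any field. A difference in degrees is therefore not enough for a lower bound.

### 2.2 The available substitutions

**Lemma 1.** *Suppose that $G$ has a vertex of degree at least two. Every $s\in\Sigma$ has the form $x_{u,v}\mapsto x_{\alpha(u),\beta(v)}$ or $x_{u,v}\mapsto x_{\beta(v),\alpha(u)}$, with $\alpha,\beta\in\operatorname{Aut}(G)$.*

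*Proof.* Call the rows and columns of $X$ *lines*. Only RowS and ColS have constant terms, so $s$ maps each line bijectively onto a line. Since $n\ge3$, it maps $\operatorname{ExIso}_{\mathrm{id}}$ into ExIso. Hence no two of the variables $s(x_{u,u})$ share a line.

For $u\ne v$, the images of row $u$ and column $v$ are therefore distinct lines that meet. One is a row and the other is a column. The graph $K_{n,n}$ minus a perfect matching is connected, so all rows go to lines of one direction and all columns to the other. This gives the stated form for some permutations $\alpha,\beta$.

The variables of $\operatorname{Iso}_{u,v}$ occupy the positions $(N(u)\times\{v\})\cup(\{u\}\times N(v))$. This family of position sets is invariant under transposition, so we may assume the first form. Choose $v$ of degree at least two, and write $\operatorname{Iso}_{u,v}^s=\operatorname{Iso}_{u',v'}$. Row $\alpha(u)$ contains at least two variables of this polynomial, which forces $u'=\alpha(u)$. Comparing the other rows gives $\alpha(N(u))=N(\alpha(u))$. Thus $\alpha$ is an automorphism, and symmetrically so is $\beta$. ∎

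## 3 Graphs with small search trees

In this section we construct the graphs, describe their automorphisms and bound their search trees.

### 3.1 The construction

Fix a prime $p$ and a power $q\ge p$ of $p$. Let $\ell=3$ if $p=2$, and $\ell=2$ otherwise. For large even $k$, let $Y$ be a cubic graph on $\{1,\dots,k\}$ such that $1,2,\dots,k$ is a path, and every set of $m\le k/2$ vertices has at least $m/6$ edges leaving it. Such graphs exist, because almost all cubic graphs are Hamiltonian [RW92] and have isoperimetric number at least $1/6$ [Bol88].

Let $E$ be the edge set of $Y$, oriented arbitrarily, and let $E(j)$ be the set of edges at $j$. For a $\mathbb Z_\ell$-valued vector $y$ defined on $E(j)$, let $\partial_jy$ be the outflow minus the inflow at $j$. Put $L=\lceil\log 9q\rceil$. The graph $G$ has four kinds of vertices.

- **Switches.** For $1\le j\le k$ and $c\in\mathbb Z_2$, there is a vertex $(j,c)$. The two switches with the same $j$ form a colour class.

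- **Items.** The switch $(j,c)$ is joined to its own set $I_{j,c}$ of items, where $|I_{j,0}|=4q$ and $|I_{j,1}|=5q$. For each $j$, the $9q$ items $a\in I_{j,0}\cup I_{j,1}$ receive distinct *types* $\tau(a)\in\{0,1\}^L$. All items have the same colour.

- **Gadget vertices.** For each item $a$ and each $1\le i\le L$, the *gadget* $(a,i)$ has the vertices
$$(a,i,j,y,c),\qquad 1\le j\le k,\quad y\in\mathbb Z_\ell^{E(j)},\quad \partial_jy=\tau_i(a)[j=1],\quad c\in\mathbb Z_2 .$$
Such a vertex has colour $(i,j)$, and is joined to the item $a$ and to the switch $(j,c)$. It is also joined to $(a,i,j',y',c')$ whenever $e=jj'\in E$ and $y_e=y'_e$. The at most 18 vertices of a gadget with a given $j$ form its *fibre over $j$*. An item together with its gadgets is a *block*.

- **The frame.** This encodes the colours in an uncoloured graph. It has a path $f_1,\dots,f_T$, a vertex $o'$ joined to the whole path, and a pendant vertex $o$ joined to $o'$. Each colour class is joined completely to its own vertex of the path. The last vertices of the path are used for this, and $f_1$ is not used.

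By adjusting $T$, we obtain a connected graph with any prescribed number $n\ge C_0\,qk^2\log q$ of vertices, where $C_0$ is an absolute constant. We number the frame and the switches first, and then the blocks one at a time. In a block, the item comes first and is followed by its gadgets one at a time. Each gadget is listed fibre by fibre in the order $1,\dots,k$.

Refinement at the root singles out $o$, the only vertex of degree one, and then $o'$. Among the remaining neighbours of $o'$, only $f_1$ has degree two, so the whole path is singled out in turn. This recovers the colours. The two switches of each pair are then separated by their numbers of items. Consequently, every automorphism fixes the frame and the switches and preserves colours.

### 3.2 Automorphisms and the search tree

Let $U$ be an initial segment of $V$ that contains the frame and the switches. An injection $\varphi:U\to V$ is *admissible* if:

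- it fixes the frame and the switches;
- it preserves colours, adjacency and non-adjacency;
- two vertices have a common neighbour of a given colour in $G$ exactly when their images do.

Automorphisms are admissible, and they act on admissible maps by composition.

**Lemma 2.** *Let $\varphi$ be admissible, let $a\in U$ be an item, and put $a'=\varphi(a)$. If $U$ contains the fibres of the gadget $(a,i)$ over $1,\dots,h$, then on these fibres*
$$\varphi(a,i,j,y,c)=(a',i,j,\ \varepsilon y+\delta|_{E(j)},\ c)$$
*for one sign $\varepsilon$ and one vector $\delta$ indexed by the edges meeting $\{1,\dots,h\}$. If $U$ contains the whole block of $a$, then $a'=a$.*

*Proof.* Colours and adjacencies to switches and items show that $a'$ lies in the same set $I_{j,c}$ as $a$. They also determine every coordinate of the image except $y$.

Let $e=jj'$. Two vertices in a fibre over $j$ have a common neighbour of colour $(i,j')$ exactly when their values $y_e$ agree. Hence $\varphi$ acts on $y_e$ by a permutation of $\mathbb Z_\ell$. As $\ell\le3$, this permutation has the form $y_e\mapsto\pm y_e+\delta_e$. The three signs at $j$ agree, because a level set of $\partial_j$ is mapped to a level set of $\partial_j$. Adjacency forces the same permutation at both ends of an edge. The path $1,\dots,h$ therefore has a common sign.

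For $j\le h$ we get $\partial_j\delta=(\tau_i(a')-\varepsilon\tau_i(a))[j=1]$. If $h=k$, summing over $j$ gives $\tau_i(a')=\varepsilon\tau_i(a)$ in $\mathbb Z_\ell$, and hence $\tau_i(a')=\tau_i(a)$. If this holds for all $i$, then $a'=a$. ∎

In particular, every automorphism fixes all items and changes only the coordinate $y$ of a gadget vertex. Conversely, an automorphism of one gadget that changes only $y$ extends by the identity to $G$. Adding a *circulation*, that is, a vector $\delta$ with $\partial_j\delta=0$ for all $j$, is such an automorphism.

**Lemma 3.** *With the first-cell selector, the fully pruned search tree of $G$ has $O(n^3)$ nodes.*

*Proof.* We first show that the admissible maps on a fixed segment $U$ form $O(n)$ orbits. If $U$ ends in an incomplete fibre, discard that fibre. This costs a constant factor, since a map on the rest has at most $18!$ admissible extensions.

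Suppose that $\varphi$ and $\tilde\varphi$ agree on the last item of $U$, and have the same sign on the incomplete gadget, if there is one. By Lemma 2 they agree on all items. On each complete gadget, they differ by an automorphism of the image gadget. On the incomplete gadget, they differ by a vector $\delta$ with $\partial_j\delta=0$ for $j\le h$. Since $\{h+1,\dots,k\}$ is connected in $Y$, this vector extends to a circulation. Hence $\varphi$ and $\tilde\varphi$ lie in one orbit, and there are $O(n)$ orbits.

Now let $\nu$ be a bijective node with mapping $\mu$. Let $U_\nu$ be the longest initial segment of $V$ consisting of singleton images, and define $\varphi_\nu$ on it by $\mu(\{\varphi_\nu(v)\})=\{v\}$. The mapping $\mu$ refines the mapping at the root, so $\varphi_\nu$ fixes the frame and the switches and preserves colours. By (1), each cell is either completely joined or not joined at all to a given singleton cell, and the images behave in the same way. Therefore $\varphi_\nu$ is admissible.

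The children of $\nu$ send their new vertex to the least vertex outside $U_\nu$. Thus $U_\nu$ grows strictly along bijective nodes of a branch. Suppose that two distinct bijective nodes have the same segment, and that their maps differ by an automorphism $\sigma$. Neither node is an ancestor of the other. The automorphism $\sigma$ fixes their last common ancestor and maps the child on one branch to the child on the other. One of these children is then pruned.

Only $O(n^2)$ bijective nodes therefore survive, and every other node is a child of one of them. ∎

## 4 The lower bound

In this section we construct a random algebraic object that behaves like an automorphism in low degree, although it exchanges switches. Throughout, $K$ is algebraically closed of characteristic $p$. This loses no generality, since a certificate remains valid over an extension field.

### 4.1 Truncated ideals

A *filtered algebra* is a commutative $K$-algebra $R$ with subspaces $K=R_0\subseteq R_1\subseteq\cdots$ such that $R_iR_j\subseteq R_{i+j}$. A *$d$-ideal* is a subspace $J\subseteq R_d$ such that
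$$1\notin J\qquad\text{and}\qquad R_j\,(J\cap R_{d-j})\subseteq J\quad\text{for } 0\le j\le d.$$

Let $R'$ be generated by idempotents $z_{g,h}$, for $1\le g\le q$ and $1\le h\le2q$, where two distinct generators in one row or column have product zero. The monomials of partial matchings form a basis of $R'$. Let $R'_j$ be spanned by those with at most $j$ edges.

**Lemma 4.** *If $1\le d\le q/2$, then $R'$ has a $d$-ideal $J'$ containing all the elements $\sum_h z_{g,h}-1$ and $\sum_g z_{g,h}-1$.*

This is the polynomial calculus degree bound for a bijection between $q$ and $2q$ points. It is due to Riis [Rii26], following the Nullstellensatz bounds of Beame and Riis [BR98]. Appendix A derives it in the present form from standard facts about Schur algebras.

Let $R''$ be the algebra of $K$-valued functions of $\eta\in\mathbb Z_\ell^E$. Let $R''_j$ be spanned by the functions that depend on at most $j$ coordinates. Let $\iota_j$ be the indicator function of the equation $\partial_j\eta=[j=1]$. The next lemma is the Tseitin lower bound of [BGIP01], and we include the usual argument.

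**Lemma 5.** *If $3\le d\le k/48$, then $R''$ has a $d$-ideal $J''$ containing all the elements $\iota_j-1$.*

*Proof.* Let $\omega\in K$ be a primitive $\ell$-th root of unity, and let $|\cdot|$ denote the size of a support. The characters $\chi_\alpha(\eta)=\omega^{\langle\alpha,\eta\rangle}$ with $|\alpha|\le j$ form a basis of $R''_j$. Let $\nabla$ be the transpose of $\partial$. Expansion gives $|\nabla\lambda|\ge|\lambda|/6$ whenever $|\lambda|\le k/2$.

For $|\alpha|,|\beta|\le d$, write $\alpha\sim\beta$ if $\beta-\alpha=\nabla\lambda$ for some $\lambda$ with $|\lambda|\le k/4$. Expansion shows that this $\lambda$ is unique. It also shows that $\sim$ is transitive, with the vectors $\lambda$ adding: their sum has support at most $k/2$, and hence at most $12d\le k/4$.

Let $J''$ be spanned by the corresponding binomials $\chi_\beta-\omega^{\lambda_1}\chi_\alpha$. After the characters are rescaled, $J''$ consists of the combinations whose coefficients sum to zero on each equivalence class. Hence $1\notin J''$, and $J''\cap R''_{d-j}$ is spanned by the binomials it contains. Multiplying such a binomial by a character in $R''_j$ gives another binomial of $J''$.

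Finally, $\iota_j$ is the average of $\omega^{-\lambda_1}\chi_{\nabla\lambda}$ over the $\ell$ vectors $\lambda$ supported in $\{j\}$. Each of these terms is congruent to $1$ modulo $J''$. ∎

Put $R=R'\otimes R''$, with $R_j=\sum_i R'_i\otimes R''_{j-i}$.

**Lemma 6.** *If $3\le d\le\min\{q/2,k/48\}$, then $R$ has a $d$-ideal $J$ containing $J'$ and $J''$.*

*Proof.* Choose a basis of $R'$ such that $J'$ and every $R'_i$ are spanned by subsets of it. This is possible for one subspace and one chain of subspaces. Do the same for $R''$. The products of basis elements form a basis of $R$, and $R_j$ is spanned by the products of total degree at most $j$.

Let $J$ be spanned by the products of total degree at most $d$ that have a factor in $J'$ or $J''$. Then $1\notin J$, and $J\cap R_{d-j}$ is spanned by such products of degree at most $d-j$. Multiplying one of them by $R'_i\otimes R''_{j-i}$ stays in $J$, because $J'$ and $J''$ are $d$-ideals. ∎

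### 4.2 A random false automorphism

Put $d=\lfloor\min\{q/2,k/48\}\rfloor$ and $w=\lfloor d/8\rfloor$, and assume $d\ge8$. Choose, independently and uniformly, bits $b_1,\dots,b_k$ and bijective labellings $\rho:I_{j,c}\to\{1,\dots,|I_{j,c}|\}$.

We define elements $\zeta_{a,a'}=\zeta_{a',a}\in R'_1$ for items $a,a'$. If $b_j=0$ and $a\in I_{j,0}\cup I_{j,1}$, put $\zeta_{a,a}=1$. If $b_j=1$, $a\in I_{j,0}$ and $a'\in I_{j,1}$, put
$$\zeta_{a,a'}=\begin{cases}1&\text{if }\rho(a)=\rho(a')\le3q,\\ z_{\rho(a)-3q,\ \rho(a')-3q}&\text{if }\rho(a),\rho(a')>3q.\end{cases}$$
All other values are zero. For fixed $a$, the elements $\zeta_{a,a'}$ are orthogonal idempotents, and $\sum_{a'}\zeta_{a,a'}-1\in J'$.

Define a homomorphism $\theta:K[X]\to R$ by
$$\begin{aligned}
\theta(x_{v,v})&=1&&\text{for } v \text{ in the frame},\\
\theta(x_{(j,c),(j,c+b_j)})&=1&&\text{for switches},\\
\theta(x_{a,a'})&=\zeta_{a,a'}&&\text{for items},\\
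\theta(x_{(a,i,j,y,c),\,(a',i,j,y',c+b_j)})&=\zeta_{a,a'}\,\big[\,y'=y+(\tau_i(a')-\tau_i(a))\,\eta|_{E(j)}\,\big]&&\text{for gadget vertices}.
\end{aligned}$$
All other variables are sent to zero. The last bracket is a function of $\eta$ and lies in $R''_3$. Note that $\theta(x_{v,v'})=\theta(x_{v',v})\in R_4$.

**Lemma 7.** *For every choice of bits and labellings, $\theta$ maps all members of $\mathcal A(G)$ outside ExIso into $J$.*

*Proof.* The images of the variables in one row are orthogonal idempotents. Hence Bin and RowNZ are sent to zero, and so is ColNZ by symmetry.

The claim for $\operatorname{RowS}_v$ is immediate unless $v=(a,i,j,y,c)$ is a gadget vertex. In that case, the vector $y+(\tau_i(a')-\tau_i(a))\eta|_{E(j)}$ defines a vertex of the gadget $(a',i)$ exactly when $\tau_i(a')=\tau_i(a)$ or $\iota_j(\eta)=1$. Therefore
$$\theta(\operatorname{RowS}_v)=\Big(\sum_{a'}\zeta_{a,a'}-1\Big)+\sum_{a':\,\tau_i(a')\ne\tau_i(a)}\zeta_{a,a'}(\iota_j-1)\ \in\ J\cap R_4 .$$
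The same holds for ColS.

We next check that $\theta(x_{u,v}x_{u',v'})\neq0$ implies $A_{u,u'}=A_{v,v'}$.

- Adjacency to the frame is preserved, because the frame is fixed and colours are preserved.
- Adjacency to a switch is preserved, because the switches, items and gadget vertices attached to the pair $j$ all have their index $c$ shifted by $b_j$.
- By orthogonality of the $\zeta_{a,a'}$, the vertices $u,u'$ share a block exactly when $v,v'$ do. This handles adjacency between items and gadget vertices.
- Within one gadget, the values $y_e$ at both ends of $e$ are shifted by the same multiple of $\eta_e$.

It follows that $\theta$ annihilates the left side of the identity
$$\sum_{u',v}(A_{u,u'}-A_{v,v'})\,x_{u,v}x_{u',v'}=\operatorname{Iso}_{u,v'}+(AX)_{u,v'}\operatorname{RowS}_u-(XA)_{u,v'}\operatorname{ColS}_{v'} .$$
The last two terms are sent into $R_4(J\cap R_4)\subseteq J$. Hence $\theta(\operatorname{Iso}_{u,v'})\in J$. ∎

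For a monomial $M$, define two sets.

- $B(M)$ is the set of all $j$ such that $M$ contains a variable whose two indices are gadget vertices over $j$.
- $P(M)$ is the set of unordered pairs $\{a,a'\}$ of distinct items such that $M$ contains a variable with one index in the block of $a$ and the other in the block of $a'$.

By Lemmas 1 and 2, both sets are unchanged by every $s\in\Sigma$. We call $M$ *wide* if one of them has at least $w$ elements. Every monomial in ExIso is wide.

The next lemma is a random restriction argument that removes all images of a monomial under $\Sigma$ at once. Thus no union bound over the large set $\Sigma$ is needed.

**Lemma 8.** *If $M$ is not wide, then $\theta(M^s)\in R_{4w}$ for all $s\in\Sigma$. If $M$ is wide, then with probability at least $1-2^{-w}$ we have $\theta(M^s)=0$ for all $s\in\Sigma$ simultaneously.*

*Proof.* The element $\theta(M^s)$ is a product of at most $|P(M)|$ distinct nonconstant idempotents $\zeta_{a,a'}$ and a function of at most $3|B(M)|$ coordinates of $\eta$. This proves the first claim.

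Suppose that $|B(M)|\ge w$. For each $j\in B(M)$, fix a variable of $M$ that witnesses this, and let $c,c'$ be the last coordinates of its indices. By Lemmas 1 and 2, the sum $c+c'$ is unchanged by $\Sigma$. If some $\theta(M^s)$ is nonzero, then $b_j=c+c'$ for each of these $j$. This has probability at most $2^{-w}$.

Suppose that $|P(M)|\ge w$. Every $\theta(M^s)$ is a multiple of $\prod_{\{a,a'\}\in P(M)}\zeta_{a,a'}$. This product is always zero unless the pairs are disjoint and each consists of some $a\in I_{j,0}$ and $a'\in I_{j,1}$. In the remaining case, take $w$ of the pairs. Fix the bits and the labellings of all sets $I_{j,0}$, and reveal the $w$ labels $\rho(a')$ in turn. Each is uniform among at least $5q-w\ge4q$ unused labels, and at most $2q$ labels make $\zeta_{a,a'}$ nonzero. The product is therefore nonzero with probability at most $2^{-w}$. ∎

### 4.3 The separation

**Theorem 1.** *There are absolute constants $m_0,c_0>0$ with the following property. Let $q$ be a power of a prime $p$, and suppose that*
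$$m=\min\Big\{q,\ \sqrt{n/(q\log n)}\Big\}\ \ge\ m_0 .$$
*Then there is a connected graph $G$ on $n$ vertices such that:*

1. *With the first-cell selector, its fully pruned search tree has $O(n^3)$ nodes. Hence $G$ has a certificate of size $n^{O(1)}$ over every prime field with more than $n$ elements.*
2. *Every certificate for $G$ over a field of characteristic $p$ has size at least $2^{c_0m}$.*

*Proof.* Choose an even $k=\Theta(\sqrt{n/(q\log n)})$ with $C_0qk^2\log q\le n$, and let $G$ be the graph of Section 3. The first claim is Lemma 3. Since $w=\Omega(m)$, it remains to rule out a certificate of size less than $2^w$.

Suppose there is one. By Lemma 8 and a union bound, we can fix $\theta$ so that $\theta(M^s)=0$ for all $s\in\Sigma$ and all wide monomials $M$ in the certificate. Then $\theta(g^s)\in R_{4w}$ for every line or multiplier $g$ and every $s\in\Sigma$. We show by induction that $\theta(f^s)\in J$ for every line $f$ and every $s\in\Sigma$.

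- **Tautology.** If $f$ is in ExIso, then it is wide and $\theta(f^s)=0$. Otherwise $f^s$ is a member of $\mathcal A(G)$ of degree at most two, and Lemma 7 applies.
- **Ideal.** If $f=\sum g_if_i$, then $\theta(f^s)=\sum\theta(g_i^s)\theta(f_i^s)$. This lies in $R_{4w}(J\cap R_{4w})\subseteq J$, because $8w\le d$.
- **Substitution.** The claim follows because $\Sigma$ is closed under composition.

The last line gives $1\in J$, which is a contradiction. ∎

**Corollary 1.** *For each fixed prime $p$ and all large $n$, the lower bound in Theorem 1 can be made $2^{\Omega((n/\log n)^{1/3})}$. For primes $p=p(n)=o(n/\log^3 n)$, it can be made $n^{\omega(1)}$.*

*Proof.* Put $n_1=n/\log n$. For fixed $p$, take $q$ within a factor $p$ of $n_1^{1/3}$. In general, take the least power $q$ of $p$ with $q\ge n_1^{1/4}$. Either $q=p$ or $q<n_1^{1/2}$, and so
$$m\ge\min\big\{n_1^{1/4},\ \sqrt{n_1/p}\big\}.\tag{2}$$
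If $p=o(n/\log^3n)$, then $m=\omega(\log n)$. ∎

## 5 Constructing certificates in small characteristic

In this section $G$ is an arbitrary graph on $n\ge2$ vertices, and $q\ge p$ is a power of a prime $p$. We work over $\mathbb F_p$ and use only the substitutions $f\mapsto f^\sigma$. Put
$$\kappa=q/p+\log n+(n/q)\log^2n.$$

We show how to compare the sizes of two sets exactly. The argument combines distinguishing sets [Bab80], the reduction of degrees by individualization [ZKT85], the complementation of dense pairs of cells as in [KSS15], and Example 1.

**Lemma 9.** *Let $M$ be a monomial, and let $W,W'\subseteq V$ with $|W|\ne|W'|$. Suppose that $Mx_{u,v}$ has been derived whenever exactly one of $u\in W$ and $v\in W'$ holds. Then $M$ can be derived with additional size $n^{O(\kappa)}$.*

*Proof.* Put $\lambda=\lfloor\log n\rfloor+1$ and $\Delta=q/\lambda$. Choose a set $S$ that meets $N(u)\triangle N(u')$ whenever this set has at least $\Delta$ elements. A random sample of $\lceil(2n/\Delta)\ln n\rceil$ vertices does so with positive probability. Put $r=2|S|+\lfloor n/q\rfloor+\lambda+4=O(\kappa)$.

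**Step 1: removing extensions.** An *extension* is a set $\pi$ of at most $r$ pairs of vertices, and $x_\pi$ is the product of its variables. We repeatedly mark $\pi$ as *dead* when one of the following holds.

(a) The pairs of $\pi$ and $M$ together are not a partial automorphism, or $\pi$ contains a pair from the hypothesis, or $\pi$ contains a dead extension.

(b) $|\pi|<r$, and all $\pi+(u,v)$ are dead for some fixed $u$, or for some fixed $v$.

(c) $|\pi|\le r-2$, and there are families $\mathcal Q,\mathcal Q'$ of disjoint nonempty sets, with $|\mathcal Q|\not\equiv|\mathcal Q'|\pmod q$, satisfying two conditions:

- $\pi+(u,v)$ is dead whenever exactly one of $u\in\bigcup\mathcal Q$ and $v\in\bigcup\mathcal Q'$ holds;
- for $u,u'\in\bigcup\mathcal Q$ and $v,v'\in\bigcup\mathcal Q'$, the extension $\pi+(u,v)+(u',v')$ is dead whenever exactly one of $\{u,u'\}$ and $\{v,v'\}$ lies within a single member of its family.

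Whenever $\pi$ is marked, we derive $Mx_\pi$. This takes polynomial size in cases (a) and (b).

In case (c), choose representatives $u_Q\in Q$ and $v_{Q'}\in Q'$. Put $y_{Q,Q'}=\sum_{v\in Q'}x_{u_Q,v}$ and $y'_{Q,Q'}=\sum_{u\in Q}x_{u,v_{Q'}}$. We compute modulo the axioms and the monomials of degree at most two excluded in (c). Then $y(1-y')\equiv y'(1-y)\equiv0$ for each pair $Q,Q'$, so $y\equiv y'$. Consequently, each row and each column of the matrix $(y_{Q,Q'})$ consists of orthogonal idempotents with sum $1$.

Consider the sum, over all matchings with $j$ edges, of the products of the corresponding entries. It is congruent in degree $O(j)$ both to $\binom{|\mathcal Q|}{j}$ and to $\binom{|\mathcal Q'|}{j}$. By Lucas' theorem, these numbers differ modulo $p$ for some $j\le q/p$. Multiplying the resulting identity by $Mx_\pi$ gives a derivation of size $n^{O(q/p)}$.

There are $n^{O(r)}$ extensions, so this step has size $n^{O(\kappa)}$. Call the unmarked extensions *alive*. By RowS and ColS, it suffices to derive $Mx_\pi$ for each $\pi$ with $|\pi|\le2|S|$ whose domain and range both contain $S$. Fix such a $\pi$, and assume that it is alive.

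**Step 2: cells.** On two copies of $V$, join $u$ to $v$ if $\pi+(u,v)$ is alive. By (b), no vertex is isolated. Each connected component consists of a *cell* $C$ in the first copy and its *partner* $C'$ in the second. The set $W$ is a union of cells, and $W'$ is the union of their partners. Hence some cell has $|C|\ne|C'|$.

Applying (c) to families of singletons shows that $\deg(u,D)\equiv\deg(v,D')\pmod q$ for every cell $D$ and every alive $\pi+(u,v)$. By connectivity, the vertices of one cell have congruent degrees into $D$. They also have the same neighbours in $S$, so their neighbourhoods differ in fewer than $\Delta\le q$ places. Their degrees into $D$ are therefore equal. The same holds for partners.

Let $\delta$ be the density of $A$ on $C\times D$. The neighbourhoods in $D$ of two independent random vertices of $C$ differ in $2\delta(1-\delta)|D|$ places on average, and this is less than $\Delta$. Hence, if $\delta\le1/2$, all degrees between $C$ and $D$ are less than $\Delta$. If $\delta\ge1/2$, the same is true after complementing. Again, this also holds for partners.

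**Step 3: reducing degrees.** For some unordered pairs of cells $C,D$, we complement the adjacency relation on $C\times D$ and on $C'\times D'$, and on their transposes. Loops are allowed. This produces graphs $H$ and $H'$ on the two copies of $V$, and every alive extension containing $\pi$ is a partial isomorphism from $H$ to $H'$. We make the choices so that all degrees between two cells, or two partners, are less than $q$.

If $C,D,C',D'$ all have fewer than $q$ elements, nothing is needed. Otherwise we may assume by symmetry that $|D|\ge q$. Complement if necessary so that $C\times D$ has density at most $1/2$.

Suppose that $C'\times D'$ now has density greater than $1/2$. A greedy choice gives at most $\lambda$ vertices of $C'$ whose neighbourhoods cover $D'$. By (b), some alive extension containing $\pi$ gives them preimages in $C$. These preimages have fewer than $\lambda\Delta=q$ neighbours in $D$. An uncovered vertex of $D$ then has no possible image, contrary to (b). So both densities are at most $1/2$, and Step 2 bounds the degrees.

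**Step 4: components.** Let $Q(u)$ and $Q'(v)$ denote the connected components of $u$ in $H$ and of $v$ in $H'$. Suppose that $\pi+(u,v)$ is alive, and define finer cells and partners over this extension as in Step 2.

By (c), corresponding degrees in $H$ and $H'$ into the finer cells are congruent modulo $q$. They are less than $q$, so they are equal. Thus each pair $C,D$ of finer cells has a single degree $d_{C,D}$, valid in both graphs, and
$$|C|\,d_{C,D}=|D|\,d_{D,C},\qquad |C'|\,d_{C,D}=|D'|\,d_{D,C}.$$
The set $\{u\}$ is a finer cell with partner $\{v\}$. Every finer cell reachable from it through positive degrees therefore has the same size as its partner. These cells make up $Q(u)$, and their partners make up $Q'(v)$.

Return to the cells over $\pi$, and give $C$ and $C'$ a common colour. We have shown that $Q(u)$ and $Q'(v)$ have the same *profile*, meaning the same number of vertices of each colour. Moreover, every alive $\pi+(u,v)+(u',v')$ has $u'\in Q(u)$ exactly when $v'\in Q'(v)$.

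Call a component *small* if it has at most $n/q$ vertices. For any other profile, each graph has fewer than $q$ components with that profile. By (c), the two numbers are congruent modulo $q$, so they are equal. If $Q(u)$ is small, then (b) extends $u\mapsto v$ to all of $Q(u)$. This gives a colour-preserving isomorphism from $Q(u)$ to $Q'(v)$ that sends $u$ to $v$.

**Step 5: substitution.** Some cell has $|C|\ne|C'|$, so the small components of $H$ and $H'$ differ as multisets of coloured graphs. They have the same total number of vertices. Hence some coloured graph occurs $m$ times as a component of $H$ and more than $m$ times as a component of $H'$.

Mark one of its vertices. Let $u_1,\dots,u_m$ and $v_1,\dots,v_{m+1}$ be copies of the marked vertex in distinct components of $H$ and $H'$, respectively. Put $P_i=Mx_\pi x_{u_1,v_1}\cdots x_{u_i,v_i}$. We derive $P_m,\dots,P_0$ in turn. By $\operatorname{ColS}_{v_{i+1}}$, it suffices to derive $P_ix_{u,v_{i+1}}$ for every $u$.

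If $u$ is not a copy of the marked vertex, or if it lies in one of $Q(u_1),\dots,Q(u_i)$, then Step 4 shows that this monomial is a multiple of one derived in Step 1. Otherwise $i<m$, and a colour-preserving automorphism $\sigma$ of $H$ fixes $u_1,\dots,u_i$ and sends $u_{i+1}$ to $u$. Since $\sigma$ preserves cells, it is an automorphism of $G$. It fixes the row indices of $Mx_\pi$, because these are singleton cells. Therefore $P_ix_{u,v_{i+1}}=P_{i+1}^\sigma$.

This derives $P_0=Mx_\pi$ with polynomial additional size. ∎

**Theorem 2.** *If $G$ has a pruned search tree with $t$ nodes, for any selector, then it has a certificate over $\mathbb F_p$ of size $t\,n^{O(\kappa)}$. In particular, for every prime $p\le n$, it has a certificate of size at most*
$$t\cdot2^{O(\min\{(n/p)\log^3n,\ \sqrt n\log^2n\})}.$$

*Proof.* The derivation in [Dre26, Lemma 4 and Theorem 6] divides by an integer in two kinds of steps. All its other steps are identities over $\mathbb Z$.

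The first kind derives $x_{u,v}M_\nu$ when a split finds $\deg(u,W)\ne\deg(v,\mu(W))$. We instead apply Lemma 9 to this monomial and the sets $N(u)\cap W$ and $N(v)\cap\mu(W)$. Each required hypothesis is a multiple of an exclusion $x_{u',v'}M_\nu$ derived before the split, or of a monomial that violates adjacency.

The second kind derives $M_\nu$ at a leaf with $|C|\ne|\mu(C)|$. We apply Lemma 9 to $C$ and $\mu(C)$, whose exclusions have already been derived.

There are $t\,n^{O(1)}$ such steps, which proves the first bound. For the second, take $q=p$, or take the least power of $p$ that is at least $\sqrt n\log n$. ∎

**Corollary 2.** *Let $p(n)\le n$ be a sequence of primes. The following are equivalent:*

1. *Every $n$-vertex graph with a pruned search tree of $t$ nodes has a certificate of size $t\cdot2^{(\log n)^{O(1)}}$ over some field of characteristic $p(n)$.*
2. *$p(n)\ge n/(\log n)^{O(1)}$.*

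*Proof.* Theorem 2 shows that the second statement implies the first. If the first holds, then Theorem 1 forces the right side of (2) to be at most $(\log n)^{O(1)}$, which is the second statement. ∎

## 6 Conclusions and further work

We have shown that the large field in [Dre26] is needed by the proof system itself. No choice of derivation gives quasipolynomial overhead on all graphs unless the characteristic is within a polylogarithmic factor of $n$.

Over $\mathbb F_2$, the worst-case overhead lies between $2^{\Omega((n/\log n)^{1/3})}$ and $2^{O(\sqrt n\log^2n)}$. We have not determined the exponent. We also do not know whether polynomial overhead is possible when $p$ is a constant fraction of $n$.

The lower bound counts monomials in the given variables. It does not apply to compressed representations of polynomials, or to the length of a proof file that omits the derived lines. Lemma 8 also uses the absence of separate variables for $1-x_{u,v}$, and such variables can shorten polynomial calculus proofs exponentially [RLNS21]. A construction over $\mathbb F_2$ that is efficient on all graphs would have to change the representation or the rules, and these are natural changes to try.

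## References

[Bab80] L. Babai. On the complexity of canonical labeling of strongly regular graphs. *SIAM J. Comput.* 9, 1980.

[BG15] C. Berkholz and M. Grohe. Limitations of algebraic approaches to graph isomorphism testing. *ICALP*, 2015.

[BG17] C. Berkholz and M. Grohe. Linear Diophantine equations, group CSPs, and graph isomorphism. *SODA*, 2017.

[BGIP01] S. Buss, D. Grigoriev, R. Impagliazzo and T. Pitassi. Linear gaps between degrees for the polynomial calculus modulo distinct primes. *J. Comput. Syst. Sci.* 62, 2001.

[Bol88] B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.

[BR98] P. Beame and S. Riis. More on the relative strength of counting principles. In *Proof Complexity and Feasible Arithmetics*, AMS, 1998.

[CFI92] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

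[CL26] M. Chen and G. Li. A tight dimension bound for counting Weisfeiler–Leman on finite groups. arXiv:2612.27922, 2026.

[Don98] S. Donkin. *The q-Schur Algebra*. Cambridge University Press, 1998.

[Dre26] I. Drecun. An algorithmic construction of Nullstellensatz certificates for graph automorphism groups. arXiv:2610.28928, 2026.

[GGPP19] E. Grädel, M. Grohe, B. Pago and W. Pakusa. A finite-model-theoretic view on propositional proof complexity. *Log. Methods Comput. Sci.* 15, 2019.

[Har15] N. Harman. Stability and periodicity in the modular representation theory of symmetric groups. arXiv:1509.06414, 2015.

[HK02] A. Henke and S. Koenig. Relating polynomial GL(n)-representations of different degrees. *J. Reine Angew. Math.* 551, 2002.

[Kri85] B. Krishnamurthy. Short proofs for tricky formulas. *Acta Inform.* 22, 1985.

[KSS15] S. Kiefer, P. Schweitzer and E. Selman. Graphs identified by logics with counting. *MFCS*, 2015.

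[MP14] B. D. McKay and A. Piperno. Practical graph isomorphism, II. *J. Symbolic Comput.* 60, 2014.

[NS18] D. Neuen and P. Schweitzer. An exponential lower bound for individualization-refinement algorithms for graph isomorphism. *STOC*, 2018.

[Rii26] S. Riis. Degree profiles of uniform polynomial consequences: linear lower bounds for Nullstellensatz and Polynomial Calculus. arXiv:2611.07280, 2026.

[RLNS21] S. F. de Rezende, M. Lauria, J. Nordström and D. Sokolov. The power of negative reasoning. *CCC*, 2021.

[RW92] R. W. Robinson and N. C. Wormald. Almost all cubic graphs are Hamiltonian. *Random Structures Algorithms* 3, 1992.

[SS21] P. Schweitzer and C. Seebach. Resolution with symmetry rule applied to linear equations. *STACS*, 2021.

[TW23] J. Torán and F. Wörz. Number of variables for graph differentiation and the resolution of graph isomorphism formulas. *ACM Trans. Comput. Log.* 24, 2023.

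[ZKT85] V. N. Zemlyachenko, N. M. Korneenko and R. I. Tyshkevich. Graph isomorphism problem. *J. Soviet Math.* 29, 1985.

## A Proof of Lemma 4

The argument uses the periodicity of truncated Schur algebras, an idea from [HK02, Har15]. We need two standard facts [Don98, in particular Appendix A3–A4]. A *tilting* module is one that has both a standard and a costandard filtration.

- **(F1)** The Schur algebra $S(d+1,N)$ is quasi-hereditary for the dominance order on partitions of $N$ into at most $d+1$ parts. The space $(K^{d+1})^{\otimes N}$ is a tilting module for it.
- **(F2)** Let $\Lambda$ be quasi-hereditary. Let $e$ be an idempotent such that the labels of the simple modules not annihilated by $e$ form an upward closed set. Then $e\Lambda e$ is quasi-hereditary for the restricted order. If $Z,Z'$ are tilting, then so are $eZ,eZ'$, and $\operatorname{Hom}_\Lambda(Z,Z')\to\operatorname{Hom}_{e\Lambda e}(eZ,eZ')$ is surjective.

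*Proof of Lemma 4.* A *design of degree $j$* is a linear functional on $R'_j$ that vanishes on $R'_{j-1}$ times each of the row and column elements in the statement. We show below that every design of degree $j\le d$ extends to degree $d$.

Given this, let $J'$ be the common kernel of the designs of degree $d$. It contains the required elements. It does not contain $1$, because the degree-zero design with value $1$ extends. If $f\in J'\cap R'_{d-j}$, then all designs of degree $d-j$ vanish on $f$. For $g\in R'_j$ and a design $D$ of degree $d$, the functional $D(g\,\cdot)$ is a design of degree $d-j$. Hence $gf\in J'$, and $J'$ is a $d$-ideal.

**A common algebra.** Let $N\in\{q,2q\}$. Identify the basis of $(K^{d+1})^{\otimes N}$ with the colourings $f:\{1,\dots,N\}\to\{0,\dots,d\}$. The Schur algebra has a basis $\xi_\gamma$ indexed by tables $\gamma$. Here $\xi_\gamma f$ is the sum of all colourings $f'$ with $|f'^{-1}(i)\cap f^{-1}(i')|=\gamma_{i,i'}$ for all $i,i'$. Let $e_j$ be the projection onto colourings with at most $j$ nonzero values. Put
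$$\Lambda_N=e_dS(d+1,N)e_d,\qquad Z_N=e_d(K^{d+1})^{\otimes N}.$$

Index the basis of $\Lambda_N$ by the entries of $\gamma$ other than $\gamma_{0,0}$. These entries sum to at most $2d\le N$, so the index set is the same for both values of $N$.

A structure constant counts the intermediate colourings between two given ones. It depends on $N$ only through binomial coefficients $\binom{N-a}{b}$ with $b\le d<q$, which count choices among the points where both given colourings vanish. By Lucas' theorem, these coefficients agree modulo $p$ for $N=q$ and $N=2q$. We may therefore identify $\Lambda_q$ and $\Lambda_{2q}$ with one algebra $\Lambda$.

The simple module with highest weight $\lambda$ is not annihilated by $e_j$ exactly when the largest part of $\lambda$ is at least $N-j$. This condition is upward closed. The identification matches weight idempotents, so it preserves both the labels $(N-|\mu|,\mu)$ of simple modules and their order. By (F1) and (F2), $Z_q$ and $Z_{2q}$ are tilting modules for the same quasi-hereditary algebra $\Lambda$. By (F2) again, every $e_j\Lambda e_j$-homomorphism $e_jZ_q\to e_jZ_{2q}$ extends to a $\Lambda$-homomorphism $Z_q\to Z_{2q}$.

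**From designs to homomorphisms.** Let $D$ have degree $j$. For colourings $f$ and $f'$, let $z_{f,f'}\in R'$ be the sum of the monomials of all colour-preserving bijections between their supports. Define $\hat D:e_jZ_q\to e_jZ_{2q}$ by
$$\hat Df=\sum_{f'}D(z_{f,f'})f'.$$

The algebra $e_j\Lambda e_j$ is generated by the $\xi_\gamma$ that only erase nonzero colours, only change nonzero colours, or only colour new points. Indeed, performing these three parts of a table $\gamma$ in this order gives $\xi_\gamma$ plus terms that erase fewer points.

The map $\hat D$ commutes with changing colours by its definition. For erasing, fix $f$ and a colouring $f''$ on the other side. In $R'$ we have
$$\sum_{f'\supseteq f''}z_{f,f'}=\sum_{f_0\subseteq f}z_{f_0,f''}\prod_{g\in\operatorname{supp}f\setminus\operatorname{supp}f_0}\ \sum_hz_{g,h},$$
where inclusion means extension of partial colourings. The design $D$ treats each row sum as $1$, which gives the required commutation. Colouring new points is the transposed case. Thus $\hat D$ is a homomorphism, and it extends to some $\Phi:Z_q\to Z_{2q}$.

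**From homomorphisms to designs.** Given a matching with $i\le d$ edges, colour its edges $1,\dots,i$, and let $f,f'$ be the induced colourings of the two sides. Assign to the matching the coefficient of $f'$ in $\Phi f$. This is well defined, because $\Phi$ commutes with permutations of the nonzero colours. Commutation with erasing and with adding the colour $i$ gives the row and column equations. We obtain a design of degree $d$ that extends $D$. ∎
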